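# A Short Proof of the Local Entropy Bound in Learning Theory

Claude

*Autonomous unpublished manuscript*

Key words: *local entropy*, *learning theory*, *accuracy confidence function*, *pairwise comparison*.

## 1. NOTATION

Throughout, $X=\mathbb R^d$, $Y=[-M,M]$ with $M>0$, and $Z=X\times Y$. A Borel probability measure $\mu$ on $X$ is fixed, and $\|\cdot\|$ is the norm of $L_2(\mu)$. We write $\#A$ for the cardinality of $A$ and $\mathsf E$ for expectation.

## 2. SETTING OF THE PROBLEM

Let $\Theta$ be a nonempty class of Borel functions $X\to Y$, compact in $L_2(\mu)$. Both $\mu$ and $\Theta$ are known. The class $\mathscr M(\Theta,\mu)$ consists of the Borel probability measures $\rho$ on $Z$ whose marginal on $X$ is $\mu$ and whose regression function $f_\rho(x)=\mathsf E(y\mid x)$ lies in $\Theta$.

We observe $m$ independent pairs $\boldsymbol z=((x_1,y_1),\dots,(x_m,y_m))$ drawn from an unknown $\rho\in\mathscr M(\Theta,\mu)$. An *estimator* assigns to $\boldsymbol z$ a Borel function $f_{\boldsymbol z}\colon X\to Y$. Its quality is measured by the probabilities

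$$\rho^m\{\boldsymbol z:\|f_{\boldsymbol z}-f_\rho\|\ge\eta\},\qquad \eta>0.$$

Taking the supremum over $\rho$ and then the infimum over estimators gives the *accuracy confidence function* of [2].

In this setting Malykhin [1] bounded the probability of a large error in terms of the local entropy of $\Theta$. We give a simpler proof of his theorem, with explicit constants. It uses one elementary inequality for a pair of functions and a union bound.

## 3. SOME DEFINITIONS

The error and the empirical error of a Borel function $f\colon X\to Y$ are

$$\mathscr E(f)=\int_Z(f(x)-y)^2\,d\rho,\qquad \mathscr E_{\boldsymbol z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

Since $y-f_\rho(x)$ has conditional mean zero,

$$\mathscr E(f)-\mathscr E(f_\rho)=\|f-f_\rho\|^2. \tag{1}$$

A set is *$r$-separated* if its distinct elements are at distance at least $r$. A maximal $r$-separated subset of $\Theta$ is finite by compactness, and by maximality it contains a point within distance $r$ of each $f\in\Theta$.

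We use the same *local packing number* as the main theorem of [1]:

$$\overline P(r)=\sup\{n:\ \exists\, f_1,\dots,f_n\in\Theta,\quad r\le\|f_i-f_j\|\le 20r\ \text{ for } i\ne j\}.$$

In particular, $\overline P(r)\ge1$. The logarithm of this number is the local entropy.

## 4. PRELIMINARY FACTS

DeVore, Kerkyacharian, Picard, and Temlyakov [2] bounded the accuracy confidence function from below by means of local packing numbers. Temlyakov [3] bounded it from above by means of the ordinary entropy. The result to be reproved is the following.

**Theorem** (Malykhin [1]). *Let $\varphi$ be a nonincreasing majorant of $\overline P$ on $(0,\infty)$. Then some estimator satisfies*

$$\rho^m\{\boldsymbol z:\|f_{\boldsymbol z}-f_\rho\|>\eta\}\le c_1\varphi\Big(\frac\eta{16}\Big)\exp(-c_2m\eta^2)$$

*for all $\rho\in\mathscr M(\Theta,\mu)$ and $\eta>0$, where $c_1,c_2>0$ depend only on $M$.*

The proofs of such bounds known to us, in this and related models, follow two routes.

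The first is *successive localization*. In [1], the empirical error is minimized on finer and finer nets, each time near the preceding minimizer. An induction shows that the minimizers follow $f_\rho$ down to the required scale, and a further estimate controls how far they drift afterwards. Related recursions on trees of packings are used in [4–6].

The second route uses *a single net*, whose mesh is a critical radius found by balancing the entropy against the sample size. One then runs the tournament of Le Cam and Birgé [7–9] (see [10, Sec. 32.2] and [11, Appendix C]) or minimizes the empirical error on the net [12, 13]. The net is too fine for its distant points to be counted by one local packing number. They are counted by iterating the local entropy bound, and the growth of this count is then played off against the error probabilities.

We compare two functions on a net whose mesh is *proportional to the distance between them*. This removes the recursion, the induction, and the drift estimate of the first route. It also removes the critical radius and the iterated count of the second.

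The other ingredients are known. Nets at all dyadic scales and the summation over scales occur in [1], and confidence sets built from tests at decreasing scales go back to Le Cam (see [14, Chap. 16]). Our selection rule is a form of Birgé's rule [8, 9], which prefers the candidate whose farthest victorious rival is nearest. Sart [15] compares parameters through their projections onto a fixed grid. Choosing a point in the smallest nonempty member of a nested family of confidence sets is a device in the spirit of Lepski's method; see [16, Sec. 4.2].

Our only probabilistic tool is the following instance of the standard Bernstein argument. We prove it, so that no result quoted above is needed.

**Lemma.** *Let $\rho\in\mathscr M(\Theta,\mu)$ and $r>0$. If Borel functions $f,h\colon X\to Y$ satisfy $\|f-f_\rho\|\le r$ and $3r\le\|h-f_\rho\|\le9r$, then*

$$\rho^m\{\boldsymbol z:\mathscr E_{\boldsymbol z}(h)\le\mathscr E_{\boldsymbol z}(f)\}\le\exp\Big(-\frac{mr^2}{100M^2}\Big).$$

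**Proof.** Put $\xi(x,y)=(f(x)-y)^2-(h(x)-y)^2$. By (1), $\mathsf E\xi\le r^2-9r^2=-8r^2$. Since $|\xi|\le4M|f(x)-h(x)|$ and $\|f-h\|\le10r$, we have $\mathsf E\xi^2\le1600M^2r^2$. Take $\lambda=1/(400M^2)$. Then $|\lambda\xi|\le1$, and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$\mathsf Ee^{\lambda\xi}\le1-8\lambda r^2+1600\lambda^2M^2r^2=1-\frac{r^2}{100M^2}\le\exp\Big(-\frac{r^2}{100M^2}\Big).$$

The event in question is $\sum_i\xi(x_i,y_i)\ge0$. By Markov's inequality and independence, its probability is at most $(\mathsf Ee^{\lambda\xi})^m$. $\square$

## 5. MAIN RESULT

**Theorem.** *In the setting of Sec. 2, let $\varphi$ be a nonincreasing majorant of $\overline P$ on $(0,\infty)$. For each $m\ge1$ there is an estimator such that, for all $\rho\in\mathscr M(\Theta,\mu)$ and all $\eta>0$,*

$$\rho^m\{\boldsymbol z:\|f_{\boldsymbol z}-f_\rho\|\ge\eta\}\le2\varphi\Big(\frac\eta8\Big)\exp\Big(-\frac{m\eta^2}{6400M^2}\Big). \tag{2}$$

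Since $\varphi(\eta/8)\le\varphi(\eta/16)$, this contains Malykhin's theorem, with $c_1=2$ and $c_2=1/(6400M^2)$.

**Proof.** For $j=0,1,\dots$ put $r_j=10\cdot2^jM/\sqrt m$. Fix a maximal $r_j$-separated set $A_j\subset\Theta$ and a map $\pi_j\colon\Theta\to A_j$ with $\|\pi_jf-f\|\le r_j$ for all $f\in\Theta$.

For $k\ge0$, let $C_k=C_k(\boldsymbol z)$ be the set of those $f\in\Theta$ for which

$$\mathscr E_{\boldsymbol z}(\pi_jf)<\mathscr E_{\boldsymbol z}(\pi_jg)\quad\text{whenever}\quad j\ge k,\quad g\in\Theta,\quad 4r_j<\|f-g\|\le8r_j. \tag{3}$$

Then $C_0\subset C_1\subset\cdots$, and $C_k=\Theta$ as soon as $4r_k\ge2M$, since (3) is then vacuous. **Let $f_{\boldsymbol z}$ be any element of the first nonempty $C_k$.**

The diameter of $C_k$ is at most $4r_k$. Indeed, if $f,g\in C_k$ were farther apart, their distance would lie in $(4r_j,8r_j]$ for some $j\ge k$, and (3) applied to $f$ and to $g$ would give two opposite strict inequalities. As $f_{\boldsymbol z}$ belongs to every nonempty $C_k$,

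$$f_\rho\in C_k\quad\Longrightarrow\quad\|f_{\boldsymbol z}-f_\rho\|\le4r_k. \tag{4}$$

If $f_\rho\notin C_k$, then $\mathscr E_{\boldsymbol z}(h)\le\mathscr E_{\boldsymbol z}(\pi_jf_\rho)$ for some $j\ge k$ and some $h$ in the nonrandom set

$$H_j=\{h\in A_j:\ 3r_j\le\|h-f_\rho\|\le9r_j\}.$$

Distances between distinct points of $H_j$ lie in $[r_j,18r_j]$, so $\#H_j\le\overline P(r_j)\le\varphi(r_k)$. By the lemma, each $h\in H_j$ satisfies the above inequality with probability at most $\exp(-4^j)$. Hence

$$\rho^m\{\boldsymbol z:f_\rho\notin C_k\}\le\varphi(r_k)\sum_{j\ge k}\exp(-4^j)\le2\varphi(r_k)\exp(-4^k). \tag{5}$$

If $\eta\le4r_0$, the right-hand side of (2) is at least $2e^{-1/4}>1$. Otherwise choose $k\ge0$ with $4r_k<\eta\le8r_k$. Then $r_k\ge\eta/8$ and $4^k\ge m\eta^2/(6400M^2)$, so (2) follows from (4) and (5). $\square$

**Remark.** The estimator does not depend on $\varphi$ or $\eta$. The sets $C_k$ depend on $\boldsymbol z$ only through the ordering of the finitely many numbers $\mathscr E_{\boldsymbol z}(h)$ with $h\in A_j$ and $4r_j<2M$. If the choice of $f_{\boldsymbol z}$ is fixed for each ordering, the estimator takes finitely many values, each on a Borel set. Thus the event in (2) is measurable, and the outer probabilities used in [1] are not needed.

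## 6. EXAMPLES

We keep the assumptions of Sec. 2 and apply (2) to two kinds of classes.

First, let $\Theta$ lie in a union of $N$ linear subspaces of $L_2(\mu)$, each of dimension at most $n$. Within one subspace, take points with mutual distances in $[r,20r]$. The open balls of radius $r/2$ around them are disjoint and lie in a ball of radius $41r/2$. Comparing volumes gives $\overline P(r)\le N\cdot41^n$. Therefore, for every $t>0$, with probability at least $1-e^{-t}$,

$$\|f_{\boldsymbol z}-f_\rho\|\le80M\sqrt{\frac{n\ln41+\ln(2N)+t}{m}}.$$

No factor $\ln m$ appears, although the ordinary packing numbers of $\Theta$ may be unbounded as $r\to0$.

Second, suppose that $\ln\overline P(r)\le Dr^{-1/s}$ for all $r>0$, where $D,s>0$. There is a constant $C=C(M,D,s)$ such that $D(8/\eta)^{1/s}\le m\eta^2/(12800M^2)$ whenever $\eta\ge Cm^{-s/(1+2s)}$. For these $\eta$,

$$\rho^m\{\boldsymbol z:\|f_{\boldsymbol z}-f_\rho\|\ge\eta\}\le2\exp\Big(-\frac{m\eta^2}{12800M^2}\Big).$$

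This is the rate obtained in [3] under the corresponding assumption on the ordinary entropy.
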